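\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\X{\mathcal X}
\def\G{\mathcal G}
\def\N{\mathcal N}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\Pow{\mathrm{Pow}}
\def\Ehat{\widehat E}
\def\Ahat{\widehat A}
\def\diff{\mathrm d}
\def\one{\mathbf 1}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Forward e-values: optimal Monte Carlo testing\\ without the reverse chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact Markov chain Monte Carlo tests run the chain backwards in time from the data. This is not possible when the null distribution $P$ is known only as the steady state of a simulator. We show that the backward steps can be dropped at no asymptotic cost relative to the serial method of Besag and Clifford, and we determine how much evidence $M$ forward steps can provide. We allow all adaptive, branching procedures whose output is an e-value for every Markov kernel and each of its stationary distributions. For any kernel, alternative $Q$ and $M$, the best e-power is within two nats of the Kullback-Leibler divergence between $Q$ and its own time average under the chain. For geometrically ergodic chains, under a moment condition, it equals $\KL(Q,P)-(Ps)^2/(2M)+o(1/M)$, where $s$ is the one-step standard deviation of the solution of Poisson's equation. One procedure, given only an unnormalized likelihood ratio, attains this value for all such chains at once. The serial method loses $P(s^2)/(2M)$, which is never smaller and can be exponentially larger. Finite-sample validity comes from a single monitoring run of length $o(M)$, which certifies a null expectation to within $o(1/M)$ without any assumption on mixing.
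\end{abstract}

\section{Introduction}

Let $X$ be an observation in a standard Borel space $\X$, possibly an entire dataset, and consider testing a null $P$ against an alternative $Q\ll P$. The likelihood ratio
\begin{equation*}
r(X)=\frac{\diff Q}{\diff P}(X)
\end{equation*}
is an \textit{e-variable}, a nonnegative statistic with null expectation at most one. Rejecting when an e-variable reaches $1/\alpha$ gives a level-$\alpha$ test. The \textit{e-power} of an e-variable is its expected logarithm under $Q$, and $r(X)$ has the largest possible e-power, $\KL(Q,P)$ \citep{ramdas2025}. We call the shortfall from this value the \textit{regret}.

In many models one can evaluate only a statistic $T\propto r$. \citet{dombowsky2026} supply the missing constant by simulation. Given a Markov kernel $U$ with $PU=P$, they use a sampler of \citet{besag1989} to draw $Y^{(1)},\dots,Y^{(M)}$ that are exchangeable with $X$ under the null, and they report
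\begin{equation}\label{eq:bc}
\frac{(M+1)T(X)}{T(X)+\sum_{m=1}^M T(Y^{(m)})}.
\end{equation}
This Besag-Clifford e-value is valid however slowly the chain mixes. Their paper closes by asking how different samplers compare in e-power and cost, and what can be guaranteed for finite $M$ without exchangeability. We address the two questions behind these. How much evidence can a given number of steps of the chain certify? And is exchangeability needed to obtain it?

The second question matters because exchangeable samplers call the time reversal $V$ of $U$, which is defined in terms of $P$. It is available for Metropolis-Hastings chains. It is generally unavailable when $P$ is the steady state of a queueing network, a reaction network or an unadjusted Langevin algorithm. The backward steps cannot simply be omitted. If $U$ moves around a long cycle along which $T$ decreases steeply, then \eqref{eq:bc}, computed from a forward run, has null expectation close to $M+1$.

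In this article we keep the guarantee of the Besag-Clifford e-value and remove its access to $V$.

\begin{definition}
A \textit{forward procedure with budget $M$} receives $X$, may use independent randomness, and makes at most $M$ calls to a simulator. Each call names a state $x$, which may depend on everything seen so far, and returns a fresh draw from $U(x,\cdot)$. The output $\Ehat\ge0$ is a \textit{forward e-variable} if
\begin{equation*}
\E^{P,U}[\Ehat]\le1\quad\text{for every kernel $U$ on $\X$ and every $P$ with $PU=P$.}
\end{equation*}
The superscripts give the law of $X$ and the kernel. We write $\Pow_M(Q,U)$ for the supremum of $\E^{Q,U}[\log\Ehat]$ over forward e-variables with budget $M$.
\end{definition}

Validity thus rests on stationarity alone. The following condition is used only to evaluate e-power. We write $Pg=\int g\,\diff P$ and $Ug(x)=\int g(y)U(x,\diff y)$.

\begin{assumption}\label{ass}
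The kernel $U$ has stationary distribution $P$ and is geometrically ergodic: there are $C<\infty$, $\rho<1$ and $W:\X\to[1,\infty)$ with $PW<\infty$ such that $|U^tg(x)-Pg|\le C\rho^tW(x)$ for all $x$, $t$ and $|g|\le W$. Moreover, $r>0$, and $r$ and $1/r$ have finite moments of all orders under $P$.
\end{assumption}

Under Assumption~\ref{ass}, define
\begin{equation*}
h=\sum_{t\ge0}U^t(r-1),\qquad s(x)=\left\{Uh^2(x)-(Uh(x))^2\right\}^{1/2}.
\end{equation*}
The function $h$ solves Poisson's equation $h-Uh=r-1$, and $s(x)$ is the standard deviation of $h$ after one step from $x$. Our main result is the following.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] For every measurable $T:\X\to(0,\infty)$ and every $M$, the statistic $\Ehat_M$ in equation \eqref{eq:final} is a forward e-variable with budget $M$. It is unchanged when $T$ is multiplied by a constant. Whenever Assumption~\ref{ass} holds and $T\propto r$,
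\begin{equation*}
\E^{Q,U}[\log\Ehat_M]=\KL(Q,P)-\frac{(Ps)^2}{2M}+o\left(\frac1M\right).
\end{equation*}
\item[(b)] No forward e-variable does better. Under Assumption~\ref{ass},
\begin{equation*}
\Pow_M(Q,U)=\KL(Q,P)-\frac{(Ps)^2}{2M}+o\left(\frac1M\right).
\end{equation*}
\end{itemize}
\end{theorem}

The proof is in Section~\ref{supp:proofs}. The competitors in (b) may be tuned to $P$, $Q$ and $U$, whereas $\Ehat_M$ knows neither the normalizing constant nor anything about the kernel. No density for $P$ is needed, because any positive integrable statistic $T$ is an unnormalized likelihood ratio for the alternative that tilts $P$ by $T$.

For comparison, the serial Besag-Clifford e-value has regret $P(s^2)/(2M)+o(1/M)$ (Proposition~\ref{prop:serial}). Since $(Ps)^2\le P(s^2)$, forward simulation matches the serial method, and it is strictly better unless $s$ is constant.

Our second result describes every finite budget and has no assumptions.

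\begin{theorem}\label{thm:finite}
For every kernel $U$, distribution $Q$ and $M\ge1$, let $\bar Q_M=(M+1)^{-1}\sum_{t=0}^MQU^t$. Then
\begin{equation*}
\KL(Q,\bar Q_M)-1\le\Pow_M(Q,U)\le\KL(Q,\bar Q_M)+2.
\end{equation*}
\end{theorem}

Up to two nats, therefore, a budget of $M$ steps replaces the null by the time average of the alternative. In particular, no forward e-variable has e-power above $\log(M+1)+2$.

Sections~\ref{sec:mcmc} to~\ref{sec:contributions} review exchangeable samplers, discuss related work and list our contributions. Section~\ref{sec:methods} constructs $\Ehat_M$, proves its validity and works out an autoregressive example. Section~\ref{sec:limits} proves Theorem~\ref{thm:finite}. Section~\ref{sec:sequential} treats sequential testing, and Section~\ref{sec:discussion} concludes.

\subsection{Exchangeable samplers}\label{sec:mcmc}

The reverse kernel is defined by $P(\diff x)U(x,\diff y)=P(\diff y)V(y,\diff x)$. The \textit{parallel method} takes $J$ steps of $V$ from $X$, and then makes independent $J$-step runs of $U$ from the resulting state. \citet{dombowsky2026} show that, as the number of runs grows, \eqref{eq:bc} converges to an e-variable with regret $\KL(QV^J,P)$.

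The \textit{serial method} places $X$ at a uniformly chosen position of a path with $M+1$ states. It fills the later positions using $U$ and the earlier ones using $V$, for a total of $M$ calls. Its regret vanishes, which makes it the natural benchmark.

\begin{prop}\label{prop:serial}
Under Assumption~\ref{ass}, the e-variable \eqref{eq:bc} with the serial method and $T\propto r$ has regret $P(s^2)/(2M)+o(1/M)$.
\end{prop}

Here $P(s^2)$ is the usual asymptotic variance of the average of $r$ along the chain \citep{meyn2009}.

\subsection{Related work}\label{sec:related}

The tree samplers of \citet{howes2023} contain both methods above and also call $V$. The outlier tests of \citet{chikina2017} and \citet{chikina2020} use only forward runs, but they assume reversibility, that is, $V=U$. \citet{barber2026} remove joint exchangeability at the cost of a factor of two in the level. They observe that naive forward sampling can fail completely for nonreversible chains, and their guarantees for such chains use either $V$ or a bound on mixing. \citet{forre2026} build e-processes from independent exact draws. In conformal prediction, \citet{barber2025} bound the error of the usual rank statistic for a stationary series in terms of its mixing coefficients.

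Two ingredients of our construction are borrowed. The first is a feedback recursion whose errors telescope, as in adaptive conformal inference \citep{gibbs2021,angelopoulos2023}. The second is the weighted ensemble method of \citet{huber1996}, with the allocation of particles studied by \citet{aristoff2020}. The constant $(Ps)^2$ also comes from that literature: \citet{webber2020} identify it as the optimal variance of splitting methods for estimating a stationary mean. Those results concern estimation for an ergodic chain. What is new here is that this accuracy is compatible with exact validity for every chain, and that it bounds the e-power of every valid procedure. Our bounds on $\Pow_M$ use the change-of-measure argument for adaptive experiments, which goes back to \citet{chernoff1959}, and the perturbation expansion of \citet{schweitzer1968}.

\subsection{Summary of contributions}\label{sec:contributions}

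\begin{enumerate}
\item We construct e-values for unnormalized statistics that are valid for every kernel, without reversal, reversibility or a mixing bound (Proposition~\ref{prop:valid}).
\item We find the exact leading term of the optimal regret, and attain it adaptively (Theorem~\ref{thm:main}). For a Gaussian mean shift $\mu$, the constant can be $O(\mu^4)$ when that of the serial method is at least $e^{\mu^2}-1$.
\item We determine the optimal e-power to within two nats for all kernels, alternatives and budgets (Theorem~\ref{thm:finite}).
\item We prove an inequality by which one forward run certifies an estimator computed from other runs (Proposition~\ref{prop:gate}). It takes the place of exchangeability.
\end{enumerate}

\section{Likelihood ratio testing without reversal}\label{sec:methods}

The regret we aim for has order $1/M$, so any safety margin must be $o(1/M)$. But $M$ draws usually determine a mean only to order $M^{-1/2}$, and they cannot exclude events of probability $1/M$. We overcome this in three steps. We first show that a run can certify the mean of a statistic to any tolerance that its observed time averages meet. We then build a statistic whose time averages are within $o(1/M)$ of one, and whose conditional mean given $X$ is nearly $r(X)$. Finally, we spend almost the whole budget on estimating that conditional mean.

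\subsection{Certifying a mean with one run}

Fix positive integers $L,n,B$, a tolerance $\delta>0$ and a measurable function $a:\X^{L+1}\to[0,B]$. Put $N=nL$. The \textit{monitoring run} is a path $Y_0=X,Y_1,\dots$ of the chain with $(2B+2)N+L$ steps. Define
\begin{equation*}
a_t=a(Y_t,\dots,Y_{t+L}),\qquad \bar a(x)=\E[a_0\mid Y_0=x],\qquad D_t=\frac1{N^2}\sum_{i,j=0}^{N-1}a_{t+i+j},
\end{equation*}
and the \textit{gate}
\begin{equation*}
G=\one\left(D_t\le1+\delta\text{ for all }0\le t<2BN\right).
\end{equation*}

\begin{prop}\label{prop:gate}
If $PU=P$, then $\E^{P,U}[G\,\bar a(X)]\le1+\delta+Be^{-n/(8B^2)}$.
\end{prop}

\begin{proof}
Continue the run indefinitely, and let $G_t$ be the gate computed from $Y_t,Y_{t+1},\dots$. Put $p=\P(G_0=0)$ and $q=\P(G_0=0,G_1=1)$. If $G_i=0$ and $G_{i+1}=1$, then $D_i>1+\delta$, so $G_t=0$ whenever $i-2BN<t\le i$. The events $\{G_i=0,G_{i+1}=1\}$ for $0\le i<2BN$ are therefore disjoint subsets of $\{G_0=0\}$. By stationarity, $2BNq\le p$.

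For each $k\ge0$, stationarity also gives
\begin{equation*}
\E[G_0\bar a(Y_0)]=\E[G_k\bar a(Y_k)]\le\E[G_0\bar a(Y_k)]+B\,\P(G_0=0,G_k=1)\le\E[G_0\bar a(Y_k)]+Bkq.
\end{equation*}
Average this over $k=i+j$ with $0\le i,j<N$, and let $\xi=N^{-2}\sum_{i,j}\{a_{i+j}-\bar a(Y_{i+j})\}$. Since $\E[\xi]=0$,
\begin{align*}
\E[G_0\bar a(Y_0)]&\le\E[G_0D_0]+\E[(1-G_0)\xi]+BNq\\
&\le(1+\delta)(1-p)+\frac p2+\E[(\xi-1/2)_+]+\frac p2
\ \le\ 1+\delta+\E[(\xi-1/2)_+].
\end{align*}
The variable $\xi$ is an average of variables of the form $n^{-1}\sum_{l=0}^{n-1}\{a_{t+lL}-\bar a(Y_{t+lL})\}$. By the Markov property, each of these is an average of $n$ martingale differences bounded by $B$. Convexity and Azuma's inequality give $\E[(\xi-1/2)_+]\le Be^{-n/(8B^2)}$.
\end{proof}

The proof never bounds $p$, which may be arbitrary for a slow chain. Once the gate closes it stays closed for a long time, and the evidence given up during that time pays for both error terms.

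\subsection{A statistic that telescopes}

From now on let $J=\lfloor M^{1/50}\rfloor$. If $J<5$, we set $\Ehat_M=1$. Otherwise we take
\begin{equation}\label{eq:tuning}
B=J,\qquad\kappa=J^{-9},\qquad L=J^{11},\qquad n=J^{37},\qquad N=J^{48},\qquad\delta=J^{-51}.
\end{equation}
Given states $y_0,\dots,y_L$, write $T_t=T(y_t)$. Set $m_t=T_L$ for $t>L$, and compute
\begin{equation}\label{eq:recursion}
m_t=m_{t+1}\exp\left\{\kappa\left(\frac{T_t}{m_{t+J}}-1\right)\right\},\qquad t=L,L-1,\dots,0.
\end{equation}
Let $a(y_0,\dots,y_L)$ be $T_0/m_J$ clipped to $[1/J,J]$. This does not depend on the scale of $T$.

The recursion has three useful features. First, $T_t/m_{t+J}-1=(\log m_t-\log m_{t+1})/\kappa$, so time averages of $a$ telescope and the gate stays open for an ergodic chain. Second, $m_J$ depends only on $y_J,\dots,y_L$. It is then almost independent of the starting state, so $\bar a$ is almost proportional to $T$. Third, $m_J$ is close to the linear average $\sum_tw_tT_t$, where
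\begin{equation*}
w_t=\kappa(1-\kappa)^{t-J}\text{ for }J\le t\le L,\qquad w_t=0\text{ otherwise.}
\end{equation*}
This average will serve as a control variate.

\subsection{Multiple chains and splitting}

Let $\G$ be the $\sigma$-algebra generated by the monitoring run, including $X$. From this run, compute $c=N^{-1}\sum_{t<N}T(Y_t)$ and set $f=\min(T/c,J)$. Given $\G$, we carry out two independent simulations.

\paragraph{Short runs.} Run $n$ independent paths of $L$ steps from $X$. For the $i$th path $y_0,\dots,y_L$, record
\begin{equation*}
Z_i=a(y_0,\dots,y_L)+f(X)\sum_tw_tf(y_t).
\end{equation*}

\paragraph{Splitting.} Fix once and for all nested measurable partitions $\Pi_1,\Pi_2,\dots$ of $\X$ that generate its $\sigma$-algebra, where $\Pi_k$ has at most $k$ cells. Let $M'=M-3J^{49}$, and let $\nu_0$ be the point mass at $X$. For $t=1,\dots,L$ we construct a finitely supported probability measure $\nu_t$. Consider the cells $A\in\Pi_J$ with $\omega_A:=\nu_{t-1}(A)>0$, and put $\eta_A=\nu_{t-1}(\cdot\mid A)U$. One call yields one draw from $\eta_A$.
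\begin{enumerate}
\item For each such cell, repeat the following $J^{16}$ times. Draw $y$ and $y'$ independently from $\eta_A$. Sum $f$ along two independent paths of $J$ states that start at $y$, to get $H_1,H_2$. Do the same from $y'$ to get $H_1',H_2'$. Record $(H_1-H_1')(H_2-H_2')/2$. Let $\hat\sigma_A^2$ be $J^{-2}$ plus the positive part of the average record.
\item For each such cell, make
\begin{equation*}
n_A=\left\lceil n\omega_A+M'w_t\frac{\omega_A\hat\sigma_A}{\sum_{A'}\omega_{A'}\hat\sigma_{A'}}\right\rceil
\end{equation*}
fresh independent draws from $\eta_A$, and give each the weight $\omega_A/n_A$. These weighted draws form $\nu_t$.
\end{enumerate}

Finally, define
\begin{equation}\label{eq:final}
\widehat S=\sum_tw_t\,\nu_tf,\qquad\Ahat=\frac1n\sum_{i=1}^nZ_i-f(X)\widehat S,\qquad\Ehat_M=\frac{G\,\Ahat_++\delta}{1+4\delta}.
\end{equation}

We use the standard martingale decomposition for weighted ensembles. For bounded functions $f_1,\dots,f_L$ determined by $\G$, put $g_t=\sum_{i=t}^LU^{i-t}f_i$ and $g_{L+1}=0$. Since $f_t=g_t-Ug_{t+1}$,
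\begin{equation}\label{eq:we}
\sum_{t=1}^L\nu_tf_t=Ug_1(X)+\sum_{t=1}^L\left(\nu_tg_t-\nu_{t-1}Ug_t\right).
\end{equation}
Given everything up to step 1 of stage $t$, the $t$th summand is a sum of independent centered variables. Its conditional variance is
\begin{equation}\label{eq:stage}
v_t=\sum_A\frac{\omega_A^2}{n_A}\Var_{\eta_A}(g_t),\qquad\text{where}\quad\frac{\omega_A^2}{n_A}\le\frac{\omega_A}n.
\end{equation}
In particular, $\E[\nu_t\mid\G]=U^t(X,\cdot)$.

\begin{prop}\label{prop:valid}
For every positive $T$ and every $M$, $\Ehat_M$ is a forward e-variable with budget $M$, and it does not depend on the scale of $T$.
\end{prop}

\begin{proof}
Let $J\ge5$. The monitoring run uses $2J^{49}+2J^{48}+J^{11}$ calls and the short runs use $J^{48}$. Over all stages, step 1 uses at most $4J^{29}$ calls and step 2 uses at most $M'+L(n+J)$. The total is at most $M'+2J^{49}+5J^{48}\le M$. The procedure uses $T$ only through $a$ and $f$, which are scale invariant.

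Let $U$ be any kernel. By \eqref{eq:we} with $f_t=w_tf$, we have $\E[\Ahat\mid\G]=\bar a(X)$. Also $Z_i\in[0,2J^2]$, $g_t\in[0,J]$ and $f(X)\le J$. Apply Hoeffding's lemma to each $Z_i$ and to each draw in step 2. Given $\G$, the error $\Ahat-\bar a(X)$ is then sub-Gaussian with variance proxy $J^4/n+LJ^4/(4n)\le2J^{-22}$. Hence
\begin{equation}\label{eq:subg}
\P\left(|\Ahat-\bar a(X)|\ge z\mid\G\right)\le2\exp(-z^2J^{22}/4).
\end{equation}
Since $\bar a\ge1/J$ and $\Ahat\ge-J^2$, it follows that
\begin{equation*}
\E[\Ahat_+\mid\G]\le\bar a(X)+2J^2e^{-J^{20}/4}\le\bar a(X)+\delta.
\end{equation*}
We also have $Be^{-n/(8B^2)}\le\delta$. If $PU=P$, Proposition~\ref{prop:gate} gives $\E^{P,U}[G\Ahat_+]\le1+3\delta$, and so $\E^{P,U}[\Ehat_M]\le1$.
\end{proof}

\subsection{Example: autoregressive models}

Consider the mean-shift example of \citet{dombowsky2026}, with $P=\N(0,1)$, $Q=\N(\mu,1)$ and $U(x,\cdot)=\N(\phi x,1-\phi^2)$ for $0\le\phi<1$. Assumption~\ref{ass} holds with $W(x)=1+x^2$. Write $r_m(x)=e^{mx-m^2/2}$. After one step from $x$, the function $r_m$ has mean $r_{\phi m}(x)$ and standard deviation $r_{\phi m}(x)\{e^{(1-\phi^2)m^2}-1\}^{1/2}$. Thus $h=\sum_t(r_{\phi^t\mu}-1)$, and Minkowski's inequality gives
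\begin{equation*}
Ps\le\sum_{t\ge0}\left\{e^{(1-\phi^2)\phi^{2t}\mu^2}-1\right\}^{1/2}.
\end{equation*}
Let $|\mu|\ge1$ and $\phi=1-1/(2\mu^2)$, so that $(1-\phi^2)\mu^2\le1$. We use $e^z-1\le2z$ on $[0,1]$ to bound the sum. The autocovariances $e^{\phi^t\mu^2}-1$ of $r$ are positive, so $P(s^2)\ge\Var_P(r)$. We obtain
\begin{equation*}
(Ps)^2\le2\mu^2\,\frac{1+\phi}{1-\phi}\le8\mu^4,\qquad P(s^2)\ge e^{\mu^2}-1.
\end{equation*}
The regret constant is polynomial in $\mu$ for $\Ehat_M$ and exponential for the serial method on the same chain.

For exact sampling, $\phi=0$, we have $(Ps)^2=e^{\mu^2}-1$. For large $\mu$, a slowly mixing chain is thus asymptotically a better source of evidence than an exact sampler, because its small steps let splitting reach the states that matter. By Theorem~\ref{thm:finite}, neither chain gives small regret until $M$ is at least of order $e^{\mu^2/2}$.

\section{Limits of forward simulation}\label{sec:limits}

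A forward e-variable must remain valid for kernels that $M$ calls cannot distinguish from $U$. Both of our upper bounds on e-power come from this observation.

\begin{prop}\label{prop:change}
If $P'U'=P'$, then
\begin{equation*}
\Pow_M(Q,U)\le\KL(Q,P')+M\sup_x\KL\{U(x,\cdot),U'(x,\cdot)\}.
\end{equation*}
\end{prop}

\begin{proof}
We may assume that the procedure makes exactly $M$ calls. Its transcript consists of $X$, its internal randomness and the $M$ responses. By the chain rule, the right side bounds the divergence between the laws of the transcript under $(Q,U)$ and $(P',U')$. By Jensen's inequality, $\E^{Q,U}[\log\Ehat]$ is at most this divergence plus $\log\E^{P',U'}[\Ehat]$, and the last term is nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\gamma=1/(M+1)$. For the upper bound, let $U'(x,\cdot)=(1-\gamma)U(x,\cdot)+\gamma Q$. This kernel has the stationary distribution
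\begin{equation*}
P'=\gamma\sum_{t\ge0}(1-\gamma)^tQU^t\ge(1-\gamma)^M\bar Q_M\ge e^{-1}\bar Q_M.
\end{equation*}
Thus $\KL(Q,P')\le\KL(Q,\bar Q_M)+1$. Also $\KL\{U(x,\cdot),U'(x,\cdot)\}\le-\log(1-\gamma)\le1/M$. Now apply Proposition~\ref{prop:change}.

For the lower bound, fix a version $g:\X\to[0,M+1]$ of $\diff Q/\diff\bar Q_M$. Run one path from $Y_0=X$ and report
\begin{equation*}
\Ehat=g(Y_0)\exp\left\{-\gamma\sum_{t=0}^Mg(Y_t)\right\}.
\end{equation*}
Its e-power is $Q(\log g)-\bar Q_Mg=\KL(Q,\bar Q_M)-1$. To check validity, let $(Y_t)$ be any stationary chain. Let $\Ehat^{(t)}$ be the same statistic computed from $Y_t,\dots,Y_{t+M}$, and put $x_t=\gamma\sum_{i=t}^Mg(Y_i)$ and $x_{M+1}=0$. Then
\begin{equation*}
\gamma\sum_{t=0}^M\Ehat^{(t)}\le\sum_{t=0}^M(x_t-x_{t+1})e^{-x_t}\le\int_0^\infty e^{-x}\,\diff x=1.
\end{equation*}
By stationarity, the left side has expectation $\E[\Ehat]$.
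\end{proof}

For Theorem~\ref{thm:main}(b) we instead tilt each transition in the direction $\{h(y)-Uh(x)\}/s(x)$. A tilt of size $\epsilon$ costs about $\epsilon^2/2$ per call, wherever the call is made. It lowers the divergence from $Q$ to the stationary distribution by about $\epsilon Ps$. The best choice, $\epsilon=Ps/M$, gives the regret $(Ps)^2/(2M)$. Section~\ref{supp:lower} makes this precise.

\section{Forward e-processes}\label{sec:sequential}

Suppose that independent observations $X_1,X_2,\dots$ arrive in sequence. Compute $\Ehat_{M_i}(X_i)$ with a fixed budget $M_i$ and fresh simulations for each $i$, and let $\mathcal E_t=\prod_{i\le t}\Ehat_{M_i}(X_i)$.

\begin{corr}
If $X_i\sim P$ and $PU=P$, then $\P(\sup_t\mathcal E_t\ge1/\alpha)\le\alpha$. Suppose instead that $X_i\sim Q$, Assumption~\ref{ass} holds and $T\propto r$. If $M_i\to\infty$ and $\sum_i1/M_i=\infty$, then
\begin{equation*}
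\E[\log\mathcal E_t]=t\,\KL(Q,P)-\left\{\frac{(Ps)^2}2+o(1)\right\}\sum_{i\le t}\frac1{M_i}.
\end{equation*}
\end{corr}

\begin{proof}
Under the null, $\mathcal E_t$ is a nonnegative supermartingale, so Ville's inequality applies. The second claim follows by summing the expansion in Theorem~\ref{thm:main}(a).
\end{proof}

The expected growth rate is therefore $\KL(Q,P)$, however slowly the budgets increase.

\section{Discussion}\label{sec:discussion}

Exchangeability is one way to make a Monte Carlo e-value valid, but it restricts the sampler and requires the reverse chain. Proposition~\ref{prop:gate} separates validity from estimation. A vanishing share of the budget secures validity for every kernel, and the rest goes to an efficient estimator. The resulting e-value is optimal among forward procedures up to $o(1/M)$.

The results have three limitations. First, the exponents in \eqref{eq:tuning} were chosen to keep the proof short. They make the e-power claim in Theorem~\ref{thm:main}(a) purely asymptotic, and we do not recommend this tuning for practical budgets. Proposition~\ref{prop:gate} and Theorem~\ref{thm:finite} hold for all values of their parameters. Second, the upper bounds concern procedures that treat the simulator as a black box. They do not apply to a procedure whose validity uses $V$, the transition density or the simulator's random seeds. Third, our criterion is e-power. The construction uses the linearity of $T/m$ in $1/m$, and we do not know the corresponding optimal constant for the power of a level-$\alpha$ test.

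\appendix
\section*{Supplemental material}

\section{Proofs}\label{supp:proofs}

\subsection{Conventions and two lemmas}

Assumption~\ref{ass} holds throughout, and $M$ is large. By scale invariance we take $T=r$. Put $u=r-1$, and let $\|\cdot\|_p$ be the $L^p$ norm under the stationary chain.

A quantity is \textit{negligible} if it is $O(M^{-k})$ for every $k$. An event is \textit{overwhelming} if its complement has negligible probability. All such bounds below are uniform in the indices, so polynomially many overwhelming events may be intersected. Changing the law of $X$ from $P$ to $Q$ multiplies the density of the whole experiment by $r(X)$. By the Cauchy-Schwarz inequality, an event that is overwhelming under $P$ is overwhelming under $Q$, and
\begin{equation}\label{eq:cs}
QU^t(g^2)\le\|r\|_2\|g\|_4^2.
\end{equation}
Since $r$ and $1/r$ have all moments, there is a sequence $b=b_M\to\infty$ with $b=M^{o(1)}$ such that $P(r\notin[1/b,b])$ is negligible.

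\begin{lemma}\label{lem:moment}
For each $p\ge2$ there are $C_p<\infty$ and $\rho_p<1$ such that
\begin{equation}\label{eq:decay}
\|U^jg-Pg\|_p\le C_p\rho_p^j\|g\|_{2p}.
\end{equation}
Moreover, if $F_t=F(Y_t,\dots,Y_{t+\ell})$ and $(\lambda_t)$ is a finite sequence of real numbers, then
\begin{equation}\label{eq:moment}
\Big\|\sum_t\lambda_t(F_t-\E F_0)\Big\|_p\le C_p(\ell+1)\|F_0\|_{2p}\Big(\sum_t\lambda_t^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_j(x)\le1$ be the total variation distance between $U^j(x,\cdot)$ and $P$. Then $P\tau_j=O(\rho^j)$. H\"older's inequality gives
\begin{equation*}
|U^jg-Pg|\le\left(U^j|g|^{2p}+P|g|^{2p}\right)^{1/(2p)}(2\tau_j)^{1-1/(2p)}.
\end{equation*}
By the Cauchy-Schwarz inequality, $\|U^jg-Pg\|_p\le4\|g\|_{2p}(P\tau_j)^{1/(2p)}$, which is \eqref{eq:decay}.

Extend the stationary chain to negative times, with natural filtration $(\mathcal F_t)$. Put $\Delta_{t,j}=\E[F_t\mid\mathcal F_{t-j}]-\E[F_t\mid\mathcal F_{t-j-1}]$. By \eqref{eq:decay} applied to $g(x)=\E[F_0\mid Y_0=x]$, we have $F_t-\E F_0=\sum_{j\ge-\ell}\Delta_{t,j}$ in $L^p$, and $\sum_j\|\Delta_{0,j}\|_p\le C_p(\ell+1)\|F_0\|_{2p}$. For fixed $j$, the $\Delta_{t,j}$ are martingale differences in $t$. Burkholder's inequality gives $\|\sum_t\lambda_t\Delta_{t,j}\|_p\le C_p(\sum_t\lambda_t^2)^{1/2}\|\Delta_{0,j}\|_p$. Summing over $j$ proves \eqref{eq:moment}.
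\end{proof}

In particular, $h$ and $s$ have finite moments of all orders under $P$.

\begin{lemma}\label{lem:recursion}
Suppose that $T_0,\dots,T_{L+1}\in[1/b,b]$. Let $m_t$ be given by \eqref{eq:recursion}, and let $m_t'$ be defined in the same way with $L+1$ in place of $L$. Uniformly over such sequences:
\begin{itemize}
\item[(i)] $m_t,m_t'\in[1/(2b),2b]$ for all $t$;
\item[(ii)] $m_J=\sum_tw_tT_t+O(b^5\kappa J)$;
\item[(iii)] $\log m_1-\log m_1'$ is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $4b^2\kappa J\le1$.

(i) We show by downward induction that $m_t\in[1/(2b),2b]$ and $|\log m_t-\log m_{t+1}|\le2b^2\kappa$. Both hold for $t>L$. If they hold above $t$, then the second holds at $t$ by \eqref{eq:recursion}. Suppose $m_t>2b$. Then $m_t>m_{t+1}$, so $m_{t+J}<T_t\le b$. This gives $m_t\le be^{2b^2\kappa J}<2b$, a contradiction. The lower bound is symmetric, and the same proof applies to $m'$.

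(ii) By the step bound, $m_{t+1}/m_{t+J}=1+O(b^2\kappa J)$. Expanding the exponential in \eqref{eq:recursion} gives
\begin{equation*}
m_t=(1-\kappa)m_{t+1}+\kappa T_t+O(b^5\kappa^2J).
\end{equation*}
Iterate this from $t=J$ to $t=L$. The term $(1-\kappa)^{L-J+1}T_L$ is negligible because $\kappa L=J^2$.

(iii) Let $d_t=\log m_t-\log m_t'$. By the mean value theorem, $d_t=d_{t+1}-\kappa\theta_td_{t+J}$ for $t\le L$, with $\theta_t\in[1/(2b^2),2b^2]$. Let $d_t^*=\max_{t<i\le t+2J}|d_i|$. For $t\le L-J$ we obtain $|d_{t+1}-d_{t+J}|\le2b^2\kappa Jd_t^*\le d_t^*/2$. Therefore
\begin{equation*}
|d_t|=\left|(1-\kappa\theta_t)d_{t+1}+\kappa\theta_t(d_{t+1}-d_{t+J})\right|\le\left(1-\frac\kappa{4b^2}\right)d_t^*.
\end{equation*}
As $t$ decreases from $L-J$, the quantity $d_t^*$ never increases, and it shrinks by this factor every $2J$ steps. Hence $|d_1|=O\{\log(2b)e^{-J/(8b^2)}\}$, which is negligible.
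\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the regret of $\Ehat_M$}

Proposition~\ref{prop:valid} gives validity and scale invariance. Here we show that the regret of $\Ehat_M$ is at most $(Ps)^2/(2M)+o(1/M)$. Section~\ref{supp:lower} proves the opposite inequality for all forward e-variables, and the two together give (a) and (b).

\paragraph{Step 1: the gate is open.} Work under $P$. Let $\Lambda_t$ be the value of $\log m_0$ computed from $Y_t,\dots,Y_{t+L}$, clipped to $[-\log(2b),\log(2b)]$. On an overwhelming event, all values of $r$ along the run lie in $[1/b,b]$. By Lemma~\ref{lem:recursion}(i), neither $a_t$ nor $\Lambda_t$ is then affected by clipping. Equation \eqref{eq:recursion} at index zero and Lemma~\ref{lem:recursion}(iii) give
\begin{equation}\label{eq:telescope}
a_t=1+(\Lambda_t-\Lambda_{t+1})/\kappa+\text{a negligible term}.
\end{equation}
With $\bar\Lambda_t=N^{-1}\sum_{i<N}\Lambda_{t+i}$, it follows that $D_t-1=(\bar\Lambda_t-\bar\Lambda_{t+N})/(\kappa N)$, up to a negligible term. By \eqref{eq:moment}, for every $p$,
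\begin{equation*}
\|\bar\Lambda_t-\E\Lambda_0\|_p=O\{LN^{-1/2}\log(2b)\}=J^{-13+o(1)}.
\end{equation*}
So $|\bar\Lambda_t-\E\Lambda_0|\le J^{-25/2}$ is overwhelming. Since $\kappa N=J^{39}$ and $\delta=J^{-51}$, the event $G=1$ is overwhelming.

\paragraph{Step 2: the conditional mean is $r$.} All terms in \eqref{eq:telescope} are polynomially bounded off the overwhelming event. Taking expectations shows that $P\bar a-1$ is negligible.

Let $\chi$ be $1/m_J$ clipped to $[1/(2b),2b]$. It is a function of $Y_J,\dots,Y_L$. Put $\bar\chi(y)=\E[\chi\mid Y_J=y]$. The event $a_0=r(Y_0)\chi$ is overwhelming, so $\|\bar a-r\,U^J\bar\chi\|_1$ is negligible. By \eqref{eq:decay}, so is $\|\bar a-r\,P\bar\chi\|_1$. Since $Pr=1$, integration shows that $P\bar\chi-1$ is negligible. Hence $\|\bar a-r\|_1$ is negligible.

By \eqref{eq:moment}, $\|c-1\|_p=O(J^{-24})$ for every $p$. The $\G$-measurable event
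\begin{equation*}
\Omega_0=\left\{G=1,\quad|c-1|\le\kappa,\quad r(X)\in[1/b,b],\quad|\bar a(X)/r(X)-1|\le M^{-2}\right\}
\end{equation*}
is therefore overwhelming. From now on, expectations are taken under $(Q,U)$.

\paragraph{Step 3: reduction to a variance.} Let $\Delta=\one(\Omega_0)\{\Ahat-\bar a(X)\}/r(X)$. It has mean zero and is polynomially bounded. By \eqref{eq:subg}, the event $\Omega_0\cap\{|\Delta|\le1/J\}$ is overwhelming. On this event,
\begin{equation*}
\log\frac{\Ehat_M}{r(X)}\ge\log(1+\Delta-M^{-2})-4\delta\ge\Delta-\left\{\frac12+O(1/J)\right\}\Delta^2-o(1/M).
\end{equation*}
The complement contributes a negligible amount, because $\Ehat_M\ge\delta/2$ and $\log r\in L^2(Q)$. The regret is thus at most $\{1/2+o(1)\}\E[\Delta^2]+o(1/M)$. On $\Omega_0$ we have $f(X)=r(X)/c$. By conditional independence,
\begin{equation}\label{eq:two}
\E[\Delta^2]=\E\left[\one(\Omega_0)\frac{\Var(Z_1\mid\G)}{n\,r(X)^2}\right]+\E\left[\frac{\one(\Omega_0)}{c^2}\sum_{t=1}^Lv_t\right],
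\end{equation}
where $v_t$ is given by \eqref{eq:stage} with $g_t=\sum_{i=t}^Lw_iU^{i-t}f$.

\paragraph{Step 4: the short runs.} Let $S=\sum_tw_tr(y_t)$ along the first short run. We have $\sum_tw_t^2\le\kappa$, and $1-\sum_tw_t$ is negligible. By \eqref{eq:moment}, the event $|S-1|\le(\kappa J)^{1/2}$ is overwhelming. Use Lemma~\ref{lem:recursion}(ii) and the identity $1/m=2-m+(m-1)^2/m$. On an overwhelming event,
\begin{equation*}
\frac{Z_1}{r(X)}=\frac1{m_J}+\frac S{c^2}=2+O(b^5\kappa J).
\end{equation*}
This ratio is polynomially bounded on $\Omega_0$. So the first term of \eqref{eq:two} is $O(b^{10}\kappa^2J^2/n)=J^{-53+o(1)}$, which is $o(1/M)$.

\paragraph{Step 5: the splitting stages.} Let $h_J=\sum_{j<J}U^jf$, and define the deterministic function
\begin{equation*}
\psi=2\kappa\sum_{j\ge0}(j+1)|U^ju|+\sum_{j\ge J}|U^ju|+\sum_{j\le L}U^j\{2r\one(r>J/2)\}.
\end{equation*}
By \eqref{eq:decay} and the moment assumption, $\|\psi\|_p=O(\kappa)$ for every $p$. On $\Omega_0$ we have $|f-(1+u)/c|\le2r\one(r>J/2)$ and $|(1-\kappa)^j/c-1|\le2\kappa(j+1)$. It follows that on $\Omega_0$, for suitable constants $k_0$ and $k_t$,
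\begin{equation}\label{eq:envelope}
|h_J-h-k_0|\le\psi,\qquad|g_t/w_t-h-k_t|\le\psi\quad\text{for }J\le t\le L-J.
\end{equation}

For $t<J$ we have $g_t=U^{J-t}g_J$, which differs from a constant by at most $\kappa U^{J-t}(|h|+\psi)$. By \eqref{eq:stage} and \eqref{eq:cs}, these stages contribute $O(J\kappa^2/n)=o(1/M)$ to \eqref{eq:two}. For $t>L-J$, the function $g_t$ is uniformly negligible.

Now let $J\le t\le L-J$. Let $\sigma_A$ and $\sigma_A'$ be the standard deviations of $h$ and $h_J$ under $\eta_A$, and let $\psi_A=\{\eta_A(\psi^2)\}^{1/2}$. Each record in step 1 of the splitting procedure has mean $(\sigma_A')^2$ and absolute value at most $J^4/2$. By Hoeffding's inequality, the average record is within $J^{-2}$ of its mean except with probability $2e^{-2J^4}$. By Jensen's inequality, $\sum_A\omega_A\psi_A^2=\nu_{t-1}U(\psi^2)$ has $p$th moment $O(\kappa^{2p})$ for every $p$. The following event is therefore overwhelming:
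\begin{equation*}
\Omega_0\cap\Big\{\sigma_A'\le\hat\sigma_A\le\sigma_A'+2/J\text{ for all }A\Big\}\cap\Big\{\sum_A\omega_A\psi_A^2\le\kappa\Big\}.
\end{equation*}
On this event, \eqref{eq:envelope} gives $\Var_{\eta_A}(g_t)\le w_t^2(\hat\sigma_A+2\psi_A)^2$ and $\hat\sigma_A\le\sigma_A+\psi_A+2/J$. Also $\hat\sigma_A\ge1/J$ and $\sum_A\omega_A\psi_A\le\sqrt\kappa$. By the choice of $n_A$,
\begin{equation}\label{eq:neyman}
v_t\le\frac{w_t}{M'}\Big(\sum_A\omega_A\hat\sigma_A\Big)\sum_A\omega_A\left(\hat\sigma_A+4\psi_A+4J\psi_A^2\right)\le\frac{w_t}{M'}\Big(\sum_A\omega_A\sigma_A+\frac3J\Big)^2.
\end{equation}
Since $v_t\le J^2$ always, the complement of this event contributes a negligible amount.

\paragraph{Step 6: the limiting constant.} Fix $\epsilon>0$. Take conditional expectations under $P$, and define $z=\E[Uh\mid\Pi_k]$, $\lambda=\E[s\mid\Pi_k]+\epsilon$ and
\begin{equation*}
\Phi=\frac{s^2+(Uh-z)^2}{2\lambda}+\frac\lambda2.
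\end{equation*}
By martingale convergence and dominated convergence, as $k\to\infty$,
\begin{equation*}
P\Phi\longrightarrow P\left\{\frac{s^2}{2(s+\epsilon)}+\frac{s+\epsilon}2\right\}\le Ps+\frac\epsilon2.
\end{equation*}
Fix $k$ with $P\Phi\le Ps+\epsilon$. The function $\Phi$ has all moments. For $J\ge k$, the functions $z$ and $\lambda$ take constant values $z_A$ and $\lambda_A$ on each cell $A\in\Pi_J$. We have $\sigma_A^2\le\eta_A\{(h-z_A)^2\}$ and $\sigma_A\le\sigma_A^2/(2\lambda_A)+\lambda_A/2$. Hence
\begin{equation*}
\sum_A\omega_A\sigma_A\le\nu_{t-1}\Phi.
\end{equation*}

We claim that $\nu_{t-1}\Phi\to P\Phi$ in $L^2$, uniformly over $J\le t\le L$. Its conditional mean given $\G$ is $U^{t-1}\Phi(X)$, which converges to $P\Phi$ by \eqref{eq:decay} and \eqref{eq:cs}. By \eqref{eq:we} and \eqref{eq:stage}, the conditional variance of $\nu_{t-1}\min(\Phi,J)$ is at most $LJ^2/n\to0$. The second moment of $\nu_{t-1}(\Phi-J)_+$ is at most $\|r\|_2\|(\Phi-J)_+\|_4^2\to0$. This proves the claim.

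Sum \eqref{eq:neyman} over $t$, using $\sum_tw_t\le1$ and $M'/M\to1$. Together with Step 4, this gives $\limsup_MM\E[\Delta^2]\le(Ps+\epsilon)^2$. Let $\epsilon\to0$ and apply Step 3. \qed

\subsection{Proof of Theorem~\ref{thm:main}: the bound for all procedures}\label{supp:lower}

If $Ps=0$, apply Proposition~\ref{prop:change} with $(P',U')=(P,U)$. So assume $Ps>0$. Let $h^{[k]}$ be a version of $h$ clipped to $[-k,k]$, and let $s^{[k]}(x)$ be its standard deviation under $U(x,\cdot)$. Define
\begin{equation*}
\xi(x,y)=\frac{h^{[k]}(y)-Uh^{[k]}(x)}{s^{[k]}(x)+1/k},\qquad\Gamma=\E^{P,U}[\xi(Y_0,Y_1)h(Y_1)].
\end{equation*}
The function $\xi$ is bounded. Under every $U(x,\cdot)$ it has mean zero and variance at most one. Its covariance with $h$ under $U(x,\cdot)$ is bounded in absolute value by $s(x)$, and tends to $s(x)$ as $k\to\infty$ for $P$-almost every $x$. Thus $\Gamma\to Ps$. Fix $k$ with $\Gamma>0$, and put
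\begin{gather*}
\epsilon=\Gamma/M,\qquad\zeta=M^{-3},\qquad\dot U(x,\diff y)=\xi(x,y)U(x,\diff y),\\
U'(x,\cdot)=(1-\zeta)(U+\epsilon\dot U)(x,\cdot)+\zeta P.
\end{gather*}
For large $M$, $U'$ is a Markov kernel. Uniformly in $x$,
\begin{equation}\label{eq:cost}
\KL\{U(x,\cdot),U'(x,\cdot)\}\le-\log(1-\zeta)-\int\log\{1+\epsilon\xi(x,y)\}U(x,\diff y)\le\frac{\epsilon^2}2+O(M^{-3}).
\end{equation}

We next find the stationary distribution of $U'$. Give signed measures the norm $\|\pi\|_W=|\pi|W$. By Assumption~\ref{ass}, $U$ and $\dot U$ are bounded in this norm, and $R=\sum_{j\ge0}U^j$ is bounded on measures of total mass zero. So $(U'-U)R$ has norm $O(\epsilon)$, and
\begin{equation*}
P'=\sum_{i\ge0}P\{(U'-U)R\}^i=P+\epsilon P\dot UR+O(\epsilon^2)
\end{equation*}
is a signed measure of total mass one. Applying $I-U$ to the identity $P'=P+P'(U'-U)R$ gives $P'U'=P'$. Iterating the last equation gives $P'=\zeta\sum_t(1-\zeta)^tP(U+\epsilon\dot U)^t$. Hence $P'$ is a probability measure with a density $p'\ge\zeta$ with respect to $P$.

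The measure $P\dot UU^j$ has density $d_j(y)=\E^{P,U}[\xi(Y_0,Y_1)\mid Y_{j+1}=y]$. These densities are uniformly bounded, and $\|d_j\|_1=O(\rho^j)$. So $d=\sum_jd_j$ converges in $L^2(P)$, and
\begin{equation*}
p'=1+\epsilon d+e,\qquad\|e\|_1=O(\epsilon^2),\qquad P(rd)=\sum_{j\ge0}\E^{P,U}[\xi(Y_0,Y_1)u(Y_{j+1})]=\Gamma.
\end{equation*}
For $x\ge\zeta-1$ we have $\log(1+x)\ge x-12(\log M)\min(x^2,|x|)$. For $x=\epsilon d+e$, the minimum is at most $4\epsilon^2d^2+2|e|$. Split $r$ into $\min(r,b)$ and $(r-b)_+$, and use $\log p'\ge-3\log M$ on the second part. Since $P(r-b)_+$ is negligible,
\begin{equation*}
Q(\log p')\ge\epsilon P\{\min(r,b)\,d\}-O(b\epsilon^2\log M)-3(\log M)P(r-b)_+=\epsilon\Gamma+o(1/M).
\end{equation*}
Now $\KL(Q,P')=\KL(Q,P)-Q(\log p')$. Proposition~\ref{prop:change} and \eqref{eq:cost} give
\begin{equation*}
\Pow_M(Q,U)\le\KL(Q,P)-\epsilon\Gamma+\frac{M\epsilon^2}2+o(1/M)=\KL(Q,P)-\frac{\Gamma^2}{2M}+o(1/M).
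\end{equation*}
Letting $k\to\infty$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:serial}}

Let $Y_0,\dots,Y_M$ be the serial path, let $I$ be the position of $X$, and put $\bar r=(M+1)^{-1}\sum_tr(Y_t)$. The e-variable is $r(X)/\bar r$. Under the null, the path is a stationary chain that is independent of $I$. Under the alternative, the experiment has density $r(Y_I)$ relative to the null. The regret is therefore
\begin{equation*}
\E^P[r(Y_I)\log\bar r]=\E^P[\bar r\log\bar r].
\end{equation*}
For $x\ge0$ we have $|x\log x-(x-1)-(x-1)^2/2|\le|x-1|^3$. By \eqref{eq:moment}, the regret equals $\Var(\bar r)/2+O(M^{-3/2})$. Poisson's equation gives
\begin{equation*}
\sum_{t=0}^Mu(Y_t)=h(Y_0)-Uh(Y_M)+\sum_{t=1}^M\{h(Y_t)-Uh(Y_{t-1})\}.
\end{equation*}
The last sum consists of martingale differences with variance $P(s^2)$, and the other two terms are bounded in $L^2$. Thus $\Var(\bar r)=P(s^2)/M+o(1/M)$. \qed

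\end{document}
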